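# A Sharp Sixth-Root Stability Threshold for Edge-Consensus Learning With Random Message Timing on Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Edge-Consensus Learning (ECL), each directed edge transmits once per round of $K$ local iterations, and the receiver mixes in the message with a weight $\theta$. We determine how large $\theta$ can be when the transmission times are independent and uniformly random. We consider convex quadratic costs with a strongly convex sum, exact gradients, small local steps, and fixed $K\ge4$. The largest weight that is safe on all networks with spectral gap at least $\gamma$ is then of order $\gamma^{1/6}$. This holds both for exact local minimization and for the local rule of ECL with Implicit Stochastic Variance Reduction (ECL-ISVR). The counterexamples are scalar averaging problems on which the expected iterates diverge exponentially. With exact minimization they exist for every $\theta\in(0,1]$, although every $\theta<1$ is safe when edges are activated independently at each iteration. They also cover both published flavors of ECL-ISVR when $K-1$ is a power of a prime $p\ge7$, which includes the experimental setting $K=8$.

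## 1. Introduction

Learning from data that must stay on many devices calls for methods that tolerate irregular communication. Methods that keep a dual variable on every directed edge are attractive here, because a message can be used whenever it arrives. Examples are the Primal-Dual Method of Multipliers (PDMM) (Zhang & Heusdens, 2017; Sherson et al., 2018) and its gradient-based version ECL (Niwa et al., 2020). The receiver replaces a fraction $\theta$ of its stored value by the message. The choice $\theta=1$ gives the PDMM flavor, and $\theta=1/2$ gives the ADMM flavor.

The standard theory assumes that edges are activated independently from one iteration to the next. With exact local minimization, every $\theta\in(0,1)$ then gives almost sure convergence on every connected network (Iutzeler et al., 2013; Combettes & Pesquet, 2015; Bastianello et al., 2021). Zhang & Heusdens (2017) also treat cyclic activation of whole nodes. ECL-ISVR (Niwa et al., 2021) uses another schedule, in which each edge transmits exactly once per round at a random time. Its stated guarantee contains no spectral gap. Takezawa et al. (2022) identified errors in that proof and analyzed a generalized method that communicates at every iteration.

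Transmitting once per round is a form of sampling without replacement, which is often beneficial. For instance, random permutation makes multi-block ADMM converge in expectation on linear systems (Sun et al., 2020). The closest general result is due to Chow et al. (2017), who study cyclic and shuffled coordinate updates of nonexpansive maps. They prove convergence for decreasing weights. Under quasi-strong monotonicity, they also allow a fixed weight inversely proportional to the number of coordinates. Weight one worked in all their experiments, and they conjecture that fixed weights suffice for primal-dual problems.

In this paper, we find the order of the admissible fixed weight for ECL on convex quadratics with small local steps. We first show that the mean effect of a round is symmetric to second order in $\theta$, apart from terms that the method damps (Sec. 4). We then construct networks on which the third-order asymmetry feeds a slow oscillation (Sec. 5). These two facts give matching bounds of order $\gamma^{1/6}$ for each fixed $K\ge4$ (Sec. 6). Complete proofs are in the supplementary material.

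## 2. Preliminary steps

### 2.1. Network settings and symbols

The network is a finite connected simple graph. Node $i$ has degree $E_i$, a cost $f_i:\mathbb R^m\to\mathbb R$, and a model $w_i$. It stores a vector $v_{i|j}$ for each neighbor $j$. The spectral gap $\gamma$ is the smallest nonzero eigenvalue of the normalized Laplacian.

On stacked edge vectors, define
$$(Pv)_{i|j}=v_{j|i},\qquad (Bv)_{i|j}=\frac1{E_i}\sum_k v_{i|k},\qquad \Pi_\pm=\tfrac12(I\pm P).$$
We identify a node vector $w$ with the edge vector $w_{i|j}=w_i$. Thus $B$ is the orthogonal projection onto node vectors. A *circulation* is a vector with $Pv=-v$ and $Bv=0$.

Inner iterations are numbered $n=1,2,\dots$, and each consecutive block of $K\ge2$ iterations is a round. The diagonal projection $\chi^n$ selects the directed edges that transmit at iteration $n$.

### 2.2. Definitions

(D1) **Quadratic costs**: Each $f_i$ is quadratic with Hessian $0\preceq H_i\preceq\beta I$, and $\sum_iH_i\succ0$. Gradients are exact.

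(D2) **Random once-per-round timing**: In each round, each directed edge transmits at one uniformly chosen iteration. The choices are independent over directed edges and rounds.

(D3) **Small local steps**: The constraint strengths $\eta_i$ of Sec. 3 satisfy $\eta_iE_i\ge\beta$. For ECL-ISVR with step size $\mu$, this means $(K-1)\mu\beta\le1$. It covers the step sizes in the theorem of Niwa et al. (2021).

## 3. Update rules of ECL

Our $v_{i|j}$ is the ECL dual variable $z_{i|j}$ multiplied by its constraint sign. Iteration $n$ first applies one of two local rules:
$$w_i^n=\Big(1-\frac1K\Big)\big(w_i^{n-1}-\mu\nabla f_i(w_i^{n-1})\big)+\frac1K(Bv^n)_i\qquad\text{(ISVR)},$$
$$w_i^n=\arg\min_w\Big\{f_i(w)+\frac\eta2\sum_j\|w-v^n_{i|j}\|^2\Big\}\qquad\text{(exact)}.$$
It then delivers the scheduled messages:
$$v^{n+1}=v^n+\theta\chi^n(2Pw^n-Pv^n-v^n).\tag1$$
The ISVR rule with $\theta=1$ or $\theta=1/2$ is Alg. 2 of Niwa et al. (2021).

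Put $(\eta_i,a)=(1/(\mu E_i(K-1)),\,1-1/K)$ for the ISVR rule and $(\eta_i,a)=(\eta,0)$ for the exact rule. Let $w^*$ minimize $\sum_if_i/\eta_i$. For ISVR this is the degree-weighted objective.

Since the graph is connected, there is a $v^*$ with
$$v^*_{i|j}+v^*_{j|i}=2w^*,\qquad\sum_j(v^*_{i|j}-w^*)=\nabla f_i(w^*)/\eta_i.$$
The pair $(v^*,w^*)$ is fixed under every schedule. After subtracting it, both rules read
$$w^n=Aw^{n-1}+(I-A)SBv^n.$$
Here $S$ and $A$ act at node $i$ by $S_i=(I+H_i/(\eta_iE_i))^{-1}$ and $A_i=a(I-\mu H_i)$. Under (D3), $\frac12I\preceq S\preceq I$ and $0\preceq A\preceq aI$.

With $T=P(2SB-I)$ and the lag $u^n=w^n-SBv^n$, the errors satisfy
$$\delta^n:=v^{n+1}-v^n=\theta\chi^n\big((T-I)v^n+2Pu^n\big),\qquad u^{n+1}=A(u^n-SB\delta^n).\tag2$$

We address two problems.

(P1) Is there a network-independent range of safe weights under (D2)?

(P2) If not, how quickly must $\theta$ decrease with $\gamma$?

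## 4. Mean dynamics of a round

Let a round start at $(v,u)$, and put $\rho=(T-I)v$. No edge transmits twice in the round, so
$$\delta^n=\theta\chi^n\Big(\rho+2Pu^n+T\sum_{n'<n}\delta^{n'}\Big),\tag3$$
where the sum is over the current round. Solving (3) with the lag recursion gives
$$v^+=v+\theta(F_1\rho+F_2u),\qquad u^+=\theta F_3\rho+F_4u.\tag4$$
The random matrices $F_k$ are polynomial in $\theta$. With bars denoting expectations, define
$$Q(z)=\bar F_1+\theta\bar F_2(z-\bar F_4)^{-1}\bar F_3.$$
For $n'<n$, let
$$W(n,n')=\mathbb 1[n,n'\text{ in the same round}]\,T-2PA^{n-n'}SB.$$
Finally, let $r_i(d)=2(I-A_i^d)S_i/E_i-I$. This is the factor with which node $i$ returns a message to its sender after $d$ iterations of the same round.

**Lemma 1.** *Assume (D2) and the above bounds on $S$ and $A$. For $\theta$ below an absolute constant, the following hold with an absolute constant $C$.*

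*(i) Every schedule has $\|F_k\|\le C$ and $\|F_4\|\le\frac12$. For $|z|\ge\frac23$, we have $Q(z)=\sum_k\theta^kQ_k(z)$, where $Q_0=I$, $\|Q_k\|\le C^k$, and*
$$Q_k(z)=\sum_{\substack{1\le n_0\le K\\ n_0<\dots<n_k}}z^{1-\lceil n_k/K\rceil}\,\mathbb E\big[\chi^{n_k}W(n_k,n_{k-1})\cdots\chi^{n_1}W(n_1,n_0)\chi^{n_0}\big].\tag5$$

*(ii) $Q(z)^{\mathsf T}=PQ(z)P$. This identity extends to all $\theta,z$ for which $Q$ is defined.*

*(iii) Write $Q_k=Q_k^0-D_k$, where $Q_k^0$ is (5) with every $\chi$ replaced by $I/K$. Then $D_1=0$. The matrix $D_2$ is block diagonal, satisfies $D_2^{\mathsf T}=PD_2P$, and has blocks*
$$(D_2)_{i|j}=K^{-3}\sum_{1\le n_0<n_1<n_2\le K}r_j(n_2-n_1)\,r_i(n_1-n_0).$$

*Proof.* Treat $\rho$ in (3) as an external input, present only in the first round, and start with $u=0$. Then
$$\delta^n=\theta\chi^n\Big(\mathbb 1[n\le K]\rho+\sum_{n'<n}W(n,n')\delta^{n'}\Big).$$
By (4) and independence of rounds, $\sum_nz^{1-\lceil n/K\rceil}\mathbb E\delta^n=\theta Q(z)\rho$. Iterating the recursion gives (5).

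Fix a schedule, and sum $\chi^nW(n,n')\chi^{n'}$ over $n'<n$ in two given rounds. If the rounds coincide, the block norms of this sum are bounded entrywise by the scalar matrix $P(2B+I)$, of norm at most 3. If they differ by $g\ge1$, the bound is $2e^{1-g}PB$, because $a^K\le1/e$. Grouping (5) by rounds gives $\|Q_k\|\le C^k$. The same entrywise bounds and a Neumann series give $\|F_k\|\le C$ and $F_4=A^K+O(\theta)$.

For (ii), note that $W^{\mathsf T}=PWP$. The law of the schedule is unchanged by reversing time and reversing every edge. Transposing (5) therefore proves the identity, and rationality in $(\theta,z)$ extends it.

For (iii), expand (5) over walks $e_0,\dots,e_k$ of consecutive directed edges. Call a timed walk *bad* if it uses a directed edge twice in one round. The expected product of the indicators is zero for bad walks and $K^{-k-1}$ otherwise. Thus $D_k$ is the contribution of bad walks to $Q_k^0$. There are none for $k=1$. For $k=2$ they are the walks $(i|j),(j|i),(i|j)$ within one round. The sum is symmetric in the two time gaps, which gives $D_2^{\mathsf T}=PD_2P$. ∎

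## 5. Proposed networks (ratchet chains)

Fix integers $\ell\ge2K+1$ and $k_1,k_2,\Lambda,L\ge1$. The network has two kinds of parts.

- A **hub** is a node carrying $\Lambda$ otherwise disjoint cycles of length $2\ell$, called petals.
- A **link** between two hubs has a central edge $\{c_1,c_2\}$. Node $c_1$ is joined to the first hub by $k_1$ internally disjoint paths of length $K$. Node $c_2$ is joined to the second by $k_2$ such paths of length $\ell-K-1$. We call these paths arms.

A **ratchet chain** has hubs $-L,\dots,L$ and a link between each consecutive pair. Either all links have their $c_1$ side facing hub 0, or all have their $c_2$ side facing it.

Put $r_1=2/(k_1+1)-1$ and $r_2=2/(k_2+1)-1$. A walk that crosses the central edge four times is reflected twice at one end and once at the other. Such walks are bad, and their removal creates an asymmetry proportional to
$$\theta^3\,r_1r_2(r_1-r_2).$$
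We borrow the name from Brownian ratchets, in which spatial asymmetry rectifies periodic forcing (Reimann, 2002).

## 6. Convergence analysis

**Proof sketch**: The operator $T$ has oscillations of frequency $\phi\approx\sqrt\gamma$. They lose a fraction of order $\theta\phi^2$ of their energy per round. A symmetric perturbation of $Q^{-1}$ only changes the definition of this energy. The first harmful antisymmetric perturbation has size $\theta^3$ and supplies a fraction of order $\theta^4\phi$. The two effects balance at $\theta^6\approx\gamma$. Supplement A turns this comparison into a Lyapunov function, and Supplement B shows that ratchet chains attain it.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (D1)–(D3), $K\ge2$, and $0<\theta\le c\gamma^{1/6}$. Then, for either local rule and every initial state, $\mathbb E\|w^n-w^*\|^2$ tends to zero geometrically.*

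For the converse, take scalar costs $f_i(w)=\frac12(w-b_i)^2$, zero initialization, and timing (D2). Call a network *$\theta$-unstable* if there are numbers $b_i$ such that
$$\limsup_{R\to\infty}\|\mathbb Ew^{RK}-w^*\|^{1/R}>1$$
for all sufficiently small $\mu$ (ISVR rule), or all sufficiently large $\eta$ (exact rule).

**Theorem 2.** *Fix $K\ge4$. There are $c_K,\theta_K>0$ such that the following hold.*

***(a) Exact rule**: For every $\theta\in(0,1]$, some ratchet chain with $\gamma\ge c_K\theta^6$ is $\theta$-unstable.*

***(b) ISVR rule**: The same holds for every $\theta\in(0,\theta_K]$. Without the bound on $\gamma$, it holds for all but finitely many $\theta\in(0,1]$.*

***(c) PDMM-ISVR and ADMM-ISVR**: If $K-1$ is a power of a prime $p\ge7$, the ISVR rule has unstable ratchet chains for both $\theta=1$ and $\theta=1/2$.*

In these examples, $w^*=0$ minimizes both the weighted and the unweighted objective. Adding zero-mean gradient noise does not change the expected iterates. Hence the strongly convex guarantee stated by Niwa et al. (2021) cannot hold under (D2).

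Let $\theta^*_K(\gamma)$ be the supremum of those $\theta_0\le1$ such that every $\theta\in(0,\theta_0]$ gives mean-square convergence on all instances of (D1)–(D3) with gap at least $\gamma$. Theorems 1 and 2 answer (P1) and (P2).

**Corollary 3.** *For either local rule, $K\ge4$, and $0<\gamma\le1$,*
$$c\,\gamma^{1/6}\le\theta_K^*(\gamma)\le C_K\,\gamma^{1/6}.$$

## 7. Conclusion

For convex quadratics with small local steps and fixed $K\ge4$, random once-per-round timing limits the mixing weight of ECL to the order $\gamma^{1/6}$. Weights of that order suffice, and no further reduction of the gradient step removes the limit.

Our divergence theorem concerns expectations. Supplement B.5 gives growth with high probability over any fixed horizon, but we do not prove almost sure divergence. Nonquadratic costs, schedules that tie the two directions of an edge together, and the remaining values of $K$ in Theorem 2(c) are not treated.

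---

# Supplementary material

## A. Proof of Theorem 1

All constants in this section are absolute, and $z=1$.

### A.1. Dissipation

Define the seminorm $|v|$ by
$$|v|^2=\langle v,(I-T)v\rangle=2\|\Pi_+v-SBv\|^2+2\langle Bv,S(I-S)Bv\rangle.$$
The two terms equal $\frac12\|(I-T)v\|^2$ and $\frac12(\|v\|^2-\|Tv\|^2)$. Since $PTP=T^{\mathsf T}$, we have $|Pv|=|v|$. Since $S\succeq I/2$,
$$\|(I-T)v\|+\|\Pi_+v-Bv\|+\|(I-S)Bv\|+\|(I-S)\Pi_+v\|\le C|v|.\tag6$$

Let $Z$ be the space of circulations. Both $T$ and $T^{\mathsf T}$ fix $Z$ pointwise. Let $\Pi$ project onto $Z^\perp$, and let $\Pi_c$ project onto constant vectors.

The nonzero singular values of $\Pi_-B$ are at least $\sqrt{\gamma/2}$. Both $\Pi_-Bv$ and $B\Pi_-v$ are projections of $Bv-\Pi_+v$. By (6), $Bv$ is therefore within $C\gamma^{-1/2}|v|$ of a constant vector, and $\Pi_-v$ is within that distance of $Z$. Hence
$$\|v-\Pi_cv\|\le C\gamma^{-1/2}|v|\qquad(v\in Z^\perp).\tag7$$
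By (6), (7), and $\sum_iH_i\succ0$, the seminorm is a norm on $Z^\perp$.

### A.2. Symmetrization

On $Z^\perp$, put $\hat Q=\Pi Q\Pi$ and $M=\hat Q^{-1}$. The matrices $Q_k^0$ commute with $\Pi$, so Lemma 1 gives
$$M=M^0+\theta^2\Pi D_2\Pi+\theta^3\mathcal R,\qquad M^0=I-\theta Q_1^0+\theta^2\big((Q_1^0)^2-Q_2^0\big),$$
with $\|\mathcal R\|\le C$ and $\mathcal R^{\mathsf T}=P\mathcal RP$. We replace each of the three terms by a symmetric matrix.

*First term.* For ISVR, $\mu H_i\preceq2(I-S_i)/(K-1)$. Together with (6), this gives
$$\|(A^dSB-a^d\Pi_+)v\|\le Ca^d(1+d/K)|v|\qquad(d\ge0).$$
The bound also holds for the exact rule, with $A^0=I$ and $a^0=1$. So each $W$ differs from a combination of $I$ and $P$ by a matrix $X$ with $\|X^{\mathsf T}v\|\le C|v|$.

This property passes to products, because $|Pv|=|v|$. The sums over times remain bounded, because $K^{-1}\sum_da^d(1+d/K)\le C$. For all $\theta\le1$, there are thus scalars $\alpha=1+O(\theta)$ and $\alpha'=O(\theta)$ with
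$$\|(M^0-\alpha I-\alpha'P)^{\mathsf T}v\|\le C\theta|v|.\tag8$$

*Second term.* Put $D'=D_2-\Pi_+(D_2-D_2^{\mathsf T})$. It is symmetric, because $D_2-D_2^{\mathsf T}$ anticommutes with $P$.

The $(i|j)$ block of $D_2-D_2^{\mathsf T}$ is a combination of commutators $[r_j(d'),r_i(d)]$ of total weight at most one. For $d\le K$, the matrix $r_i(d)$ is a scalar plus a bounded matrix times $I-S_i$. Scalars do not affect commutators. The block therefore maps any $x$ to a vector of norm at most $C\|(I-S_i)x\|+C\|(I-S_j)x\|$. Since $\Pi_+v$ has equal entries at $(i|j)$ and $(j|i)$, (6) gives
$$\|(D_2-D')^{\mathsf T}v\|\le C|v|.$$

*Third term.* The matrix $\Pi_c\mathcal R\Pi_c$ is symmetric, since $P\Pi_c=\Pi_c$. So is $\mathcal R'=\Pi_c\mathcal R+\mathcal R^{\mathsf T}\Pi_c-\Pi_c\mathcal R\Pi_c$. Moreover,
$$\mathcal R-\mathcal R'=(I-\Pi_c)(\mathcal R-\mathcal R^{\mathsf T}\Pi_c),$$
and (7) bounds the transpose of this difference.

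Altogether, $\Sigma=\alpha I+\alpha'P+\theta^2\Pi D'\Pi+\theta^3\mathcal R'$ is symmetric, equals $I+O(\theta)$, and satisfies
$$\|(M-\Sigma)^{\mathsf T}v\|\le C(\theta+\theta^3\gamma^{-1/2})|v|\qquad(v\in Z^\perp).\tag9$$

### A.3. Lyapunov function

At the start of a round, define
$$\tilde v=\Pi v+\theta\Pi\bar F_2(I-\bar F_4)^{-1}u,\qquad V=\langle\tilde v,\Sigma\tilde v\rangle+\|u\|^2.$$
Condition on $(v,u)$. By (4), Lemma 1, and $\rho\perp Z$,
$$\mathbb E\tilde v^+=\tilde v+\theta\hat Q\rho,\qquad\|\tilde v^+-\tilde v\|\le C\theta(|v|+\|u\|),\qquad\|u^+\|\le\tfrac12\|u\|+C\theta|v|.$$
Since $M\hat Q=I$ and $\langle\Pi v,\rho\rangle=-|v|^2$, inequality (9) yields
$$\langle\Pi v,\Sigma\hat Q\rho\rangle\le-\big(1-C\theta-C\theta^3\gamma^{-1/2}\big)|v|^2.$$
Take $\theta\le c\gamma^{1/6}$ with $c$ small, and recall that $\gamma\le2$. Then
$$\mathbb EV^+-V\le-\tfrac32\theta|v|^2-\tfrac12\|u\|^2+C\theta^2(|v|^2+\|u\|^2)\le-\theta|v|^2-\tfrac14\|u\|^2.$$
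The last expression is negative definite in $(\Pi v,u)$, and $V$ is positive definite in these variables. So $\mathbb EV$ decays geometrically. Every model error within the round is a bounded linear function of $(\Pi v,u)$. ∎

## B. Proof of Theorem 2

In B.1–B.3 the variables are scalar, $S=I$, and $A=aI$. This is the limit $\mu\to0$ or $\eta\to\infty$, and $T$ is then orthogonal. Constants may depend on $K,\ell,k_1,k_2$, but not on $L$.

### B.1. Reduction by symmetry

Let $\mathcal H$ consist of the vectors that are

- invariant under permuting parallel arms, permuting the petals of a hub, and reversing petals;
- odd under the reflection $x\mapsto-x$ of the chain.

The mean dynamics preserve $\mathcal H$. It is a sum of link blocks and hub blocks indexed by $x=1,\dots,L$. A hub block comprises the petals and the lag of the hub. The fixed vectors of $T$ are sums of constants and circulations, and $\mathcal H$ contains no nonzero vector of this kind.

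Describe a vector by its value on each orbit, and let $t$ be the reciprocal of a hub degree. An entry of $T$ or $\bar F_k$ is a sum over walks. Group the walks by their pattern of coincidences, and read each backwards.

- Entering a new arm contributes a count $k_i-j$, where $j$ of these arms are already used.
- Entering a new petal contributes a count $2\Lambda-2j$ together with a factor $t$. Here $2\Lambda t=1-(k_1+k_2)t$, with only one $k_i$ at an end hub.
- Entering a link through the average at a hub contributes a factor $t$ with no count involving $\Lambda$.

It follows that:

(∗) *All entries are integer polynomials in $t,\theta,a,1/K,k_i,1/(k_i+1)$. Entries leading from a link to another block are divisible by $t$.*

Now pass to orthonormal coordinates and put $\tau=(2\Lambda)^{-1/2}$. By (∗), the matrices are banded, with entries from a fixed finite list of functions analytic at $\tau=0$. They are therefore analytic in operator norm, uniformly in $L$. At $\tau=0$ they are block diagonal, with identical link blocks and identical hub blocks. Their first derivatives couple a link only to its adjacent hubs, in a way that does not depend on $x$.

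At $\tau=0$, $T$ acts on each block as a signed cyclic shift with $T^{2\ell}=I$. Each block has one fixed direction. In a hub block it is the constant unit vector $h_x$. In a link block it is the unit vector $J_x$ of the flow from hub to hub, split equally among parallel arms. We take $(J_x)_{i|j}>0$ when $i$ is the outer endpoint, on the positive half of the chain.

Suppose that $I-\bar F_4$ and $Q(1)$ are invertible at $\tau=0$. In this section put $M(z)=Q(z)^{-1}$ and $M=M(1)$. Define $\mathcal R$ by
$$M=M^0+\theta^2D_2+\theta^3\mathcal R.$$
By Lemma 1, $\mathcal R$ extends analytically to $\theta=0$. At $\tau=0$, set
$$\nu_H=\langle h_x,Mh_x\rangle,\qquad\nu_L=\langle J_x,MJ_x\rangle.$$

Finally, consider the *one-cell graph*, in which both ends of a single link are attached to a single hub. Work on its vectors that are invariant under the arm and petal symmetries. Let $\mathbf 1$ be the all-ones vector, and let $J$ be the circulation with unit flow through the central edge. Both are fixed by $T$. By (8), and because $D_2$ commutes with $P$ in the scalar case,
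$$\kappa:=\lim_{\Lambda\to\infty}\langle\mathbf1,\mathcal RJ\rangle=\theta^{-3}\lim_{\Lambda\to\infty}\langle\mathbf1,MJ\rangle.\tag{10}$$
The limit exists by (∗), since the petal entries of $MJ$ are $O(t)$.

Call the parameters *regular* if the two inverses above exist and $\nu_H\nu_L\kappa\ne0$. All these quantities are rational in $(\theta,k_1,k_2)$. Reversing the link changes the sign of $\kappa$ and preserves $\nu_H$ and $\nu_L$.

### B.2. Regular parameters give instability

**Lemma 2.** *Fix $K,a,\ell,k_1,k_2$ and a compact set $\Theta\subset[0,1]$ of regular values of $\theta$. There are $\Lambda$ and $C$ with the following property. For $\theta\in\Theta\setminus\{0\}$ and $L\ge C\theta^{-3}$, one of the two orientations gives a mean round map with a simple eigenvalue $z$ on $\mathcal H$ such that $|z|>1$.*

*Proof.* We first choose $\tau$ small and then $L$ large. The notation $o(1)$ refers to $L\to\infty$ with $\tau$ fixed. All estimates are uniform on $\Theta$.

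*Step 1: slow modes.* Let $\Pi_s$ be the spectral projection of $T$ for the $2L$ eigenvalues near 1. It commutes with $P$ and is analytic in $\tau$, uniformly in $L$. At $\tau=0$ its range is spanned by the $h_x$ and $J_x$.

We use the standard decomposition of a product of two reflections (see Szegedy, 2004). If a node vector $\psi$ satisfies $BP\psi=(\cos\phi)\psi$, then $T$ rotates the plane spanned by $\Pi_+\psi$ and $\Pi_-\psi$ through the angle $\phi$. Here $\|\Pi_-\psi\|=\sin(\phi/2)\|\psi\|$. The range of $\Pi_s$ is an orthogonal sum of such planes, with angles $0<\phi_1\le\phi_2\le\dots\le C\tau$.

Write a node vector $\psi\in\mathcal H$ as the harmonic interpolation of its hub values $\psi_x$ plus a remainder $\psi^\circ$. Then $\psi_0=0$, and
$$\|\Pi_-\psi\|^2=c'\sum_x(\psi_x-\psi_{x-1})^2+\|\Pi_-\psi^\circ\|^2,\qquad\|\psi\|=c''\Big(\sum_x\psi_x^2\Big)^{1/2}+O(\|\Pi_-\psi\|),$$
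where $c',c''>0$ do not depend on $L$. The second relation compares $\psi$ with $\psi_x$ on the $x$th link and hub.

By min–max, the lowest eigenvalues are asymptotically proportional to those of a path with one fixed end. Thus $L\phi_1$ has a positive limit and $\phi_2/\phi_1\to3$. The first eigenvector $\psi$ asymptotically minimizes the Rayleigh quotient of that path. So its hub values converge in relative energy norm to the first sine mode, and $\psi^\circ$ has a vanishing share of the energy.

Put $\phi=\phi_1$, and let $\psi_\pm$ be the normalized vectors $\Pi_\pm\psi$. We obtain
$$\psi_+=\sqrt{\tfrac2L}\sum_x\sin\tfrac{\pi x}{2L}\,h_x+O(\tau)+o(1),\qquad\psi_-=\sqrt{\tfrac2L}\sum_x\cos\tfrac{\pi x}{2L}\,J_x+o(1).\tag{11}$$

*Step 2: locating an eigenvalue.* Take a Schur complement in the mean of (4). The eigenvalues $z=1+\theta\zeta$ near 1 then correspond, with multiplicity, to the solutions of
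$$\zeta M(z)v=(T-I)v.\tag{12}$$
Put $\zeta=\phi\xi$ and $G=\phi(T-I)^{-1}$, so that (12) reads $v=\xi GM(z)v$.

We have $G=G_0+O(\phi)$, where $G_0$ is $\phi/\phi_k$ times a quarter turn on the $k$th slow plane and is zero on the complement. Also $\Pi_sM\Pi_s=M_*\Pi_s+O(\tau)$, with $M_*=\nu_H\Pi_++\nu_L\Pi_-$. For bounded $\xi$, therefore,
$$GM(z)=G_0M_*+G_0M(I-\Pi_s)+O(\tau).$$

Call the sum of the first two terms $X$. It is block triangular, with nonzero eigenvalues $\pm(\phi/\phi_k)\sqrt{-\nu_H\nu_L}$. Let $\xi_0=(-\nu_H\nu_L)^{-1/2}$. Because $\phi_2\ge2\phi$, the matrix $I-\xi X$ has a simple singularity at $\xi_0$. Nearby its inverse is bounded by $C/|\xi-\xi_0|$, uniformly in $L$.

Scale the $O(\tau)$ perturbation continuously from zero to its full value. No root crosses a circle of radius $C'\tau$ about $\xi_0$, if $C'$ is large. So (12) has exactly one root $\xi=\xi_0+O(\tau)$ in this circle. Its unit null vector is within $O(\tau)$ of that of $I-\xi_0X$.

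If $\nu_H\nu_L<0$, choose $\xi_0>0$. Then $\operatorname{Re}\zeta>0$ and we are done. Otherwise $\xi_0$ is imaginary, and
$$v=\alpha_+\psi_++\mathrm i\alpha_-\psi_-+O(\tau).$$
The nonzero real numbers $\alpha_\pm$ depend only on $\nu_H,\nu_L$ and the choice of $\xi_0$.

*Step 3: its real part.* Write $v_\pm=\Pi_\pm v$. Equation (12) gives $\|(T-I)v\|=O(\phi)$. Hence $(I-\Pi_s)v=O(\phi)$ and
$$\operatorname{Re}\big(\zeta\langle v,Mv\rangle\big)=O(\phi^2).\tag{13}$$
The real part of $\langle v,Mv\rangle$ is $\nu_H\alpha_+^2+\nu_L\alpha_-^2+O(\tau)$, which is bounded away from zero. Since $M^{\mathsf T}=PMP$, the imaginary part is $2\operatorname{Im}\langle v_+,Mv_-\rangle$.

In this last product, $M^0$ contributes $O(\phi)$ by (8), and $D_2$ contributes zero. Thus
$$\langle v_+,Mv_-\rangle=\theta^3\langle v_+,Yv_-\rangle+O(\phi),\qquad Y=\Pi_s\Pi_+\mathcal R\Pi_-\Pi_s.$$

At $\tau=0$ we have $Y=0$, because the $h_x$ and $J_x$ lie in different blocks. So $Y=\tau Y'+O(\tau^2)$. By B.1, $\langle h_{x'},Y'J_x\rangle$ equals a constant $y_0$ for $x'=x$, a constant $y_1$ for $x'=x-1$, and zero otherwise.

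In the one-cell graph these two couplings add, and the slow space is exactly the span of $\mathbf1$ and $J$. There $\tau\|\mathbf 1\|\to\sqrt{2\ell}$. So (10) gives
$$y_0+y_1=\frac{\kappa}{\sqrt{2\ell}\,\|J\|}.$$

Now insert (11) into (13), using $\frac2L\sum_x\sin\frac{\pi x}{2L}\cos\frac{\pi x}{2L}\to\frac2\pi$. The result is
$$\operatorname{Re}\zeta=\phi\Big[c_*\theta^3\tau\big(\kappa+O(\tau)+o(1)\big)+O(\phi)\Big].$$
Here $c_*$ is bounded away from zero and does not depend on the orientation. Choose the orientation with $c_*\kappa>0$, and fix $\tau$ small. Since $\phi=O(1/L)$, the bracket is positive for $L\ge C\theta^{-3}$. Then $|1+\theta\zeta|>1$. ∎

### B.3. Regular parameters exist

**Lemma 3.** *Let $K\ge4$.*

*(i) For either rule, $\theta=0$ is regular with $(k_1,k_2)=(2,3)$.*

*(ii) For the exact rule, each $\theta\in(0,1]$ is regular for some $(k_1,k_2)$.*

*(iii) For ISVR with $K-1$ a power of a prime $p\ge7$, each of $\theta=1$ and $\theta=1/2$ is regular for some $(\ell,k_1,k_2)$.*

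*Proof of (i).* At $\theta=0$ we have $Q=I$ and $\bar F_4=a^KI$, so only $\kappa$ needs checking. On the one-cell graph, $\mathbf1$ and $J$ are left and right eigenvectors of every $W$. Also $\langle\mathbf1,D_2J\rangle=0$. Expanding $Q^{-1}$ therefore gives $\kappa=\langle\mathbf1,D_3J\rangle$.

The graph has no triangles. So a walk with four edges is bad exactly when $e_0=e_2$ within one round, or $e_1=e_3$ within one round. Each event separately contributes zero. Indeed, summing over its middle time gives a diagonal matrix that commutes with $P$, and the remaining factor $W$ acts on $\mathbf1$ or $J$ as a scalar.

By inclusion–exclusion, only the intersection remains. With $d_s=n_s-n_{s-1}$,
$$\kappa=-K^{-4}\sum_{1\le n_0<\dots<n_3\le K}\ \sum_{(i|j)}J_{i|j}\,r_i(d_1)r_j(d_2)r_i(d_3).$$
Write $r_i(d)=\sigma_i(1-a^d)-1$, where $\sigma_i=2/E_i$. A function of one endpoint sums to zero against a circulation, and so does $\sigma_i\sigma_j$. Only the monomial $\sigma_i^2\sigma_j$ survives.

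In $\sum J_{i|j}\sigma_i^2\sigma_j$, the terms at the hub cancel. What remains is the Vandermonde product of $1$, $1+r_1$, and $1+r_2$. Hence
$$\kappa=\pm\,r_1r_2(r_1-r_2)\,K^{-4}\sum_{1\le n_0<\dots<n_3\le K}\ \prod_{s=1}^3(1-a^{d_s}).$$
This is nonzero for $K\ge4$ and $(r_1,r_2)=(-\frac13,-\frac12)$.

*Proof of (ii).* For $a=0$, only times within one round contribute to (5). Thus $Q=q(T)-\Delta$, where $\Delta=\sum_k\theta^kD_k$ and
$$q(x)=\frac{(1+\theta x/K)^K-1}{\theta x}.$$

A walk of nonzero weight cannot turn back at a node of degree two. It has at most $K$ edges, and every arm has at least $K$ edges. So it can repeat a directed edge only by bouncing on the central edge, and it cannot return there after leaving. In particular, $\Delta$ is supported in the link and is divisible by $r_1r_2$.

It also follows that the indices $s$ with $e_s=e_{s+2}$ form an interval. The indicator of a bad walk is therefore
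$$\sum_s\mathbb 1[e_s=e_{s+2}]-\sum_s\mathbb 1[e_s=e_{s+2},\ e_{s+1}=e_{s+3}].$$
Use $T^{\mathsf T}\mathbf1=\mathbf1$ and $TJ=J$. Each term of the first sum contributes zero to $\langle\mathbf1,D_kJ\rangle$. Each of the $k-2$ terms of the second contributes the same multiple of $r_1r_2(r_1-r_2)$.

The resolvent identity gives
$$\langle\mathbf1,MJ\rangle=q(1)^{-2}\big(\langle\mathbf1,\Delta J\rangle+\langle\mathbf1,\Delta M\Delta J\rangle\big).$$
Regard $k_i=(1-r_i)/(1+r_i)$ as free variables, as (∗) permits. At $r_1=r_2=t=0$ we have $Q=q(T)$ with $T^{2\ell}=I$, and $\nu_H=\nu_L=1/q(1)$. This $Q$ is invertible, since every zero of $q$ has modulus at least $2K\sin(\pi/K)/\theta>1$. Near $r=0$,
$$\theta^3\kappa=\pm\frac{b_K(\theta)}{q(1)^2}\,r_1r_2(r_1-r_2)+O(|r|^4),\qquad b_K(\theta)=\sum_{k=3}^{K-1}(k-2)\binom K{k+1}\frac{\theta^k}{K^{k+1}}.\tag{14}$$

Since $b_K(\theta)>0$, none of the rational functions that define regularity vanishes identically. They are therefore all nonzero at some pair of positive integers $(k_1,k_2)$.

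*Proof of (iii).* We have $a=(K-1)/K\equiv0\pmod p$. By (∗), the ISVR matrices thus reduce modulo $p$ to those of the exact rule. We check that the calculation in (ii) survives this reduction.

Modulo $p$, we have $K\equiv1$ and $(1\pm\theta)^{K-1}\equiv1\pm\theta$. So $q(\pm1)\equiv2\pm\theta$, which is nonzero for $\theta\in\{1,\frac12\}$ and $p\ge7$.

The polynomial $q$ has finitely many roots in $\overline{\mathbb F}_p$. Choose a prime $\ell\ge2K+1$ that divides none of their multiplicative orders. Then $q$ vanishes at no $2\ell$th root of unity. Hence $q(T)$ is invertible modulo $p$ at $r=t=0$.

Let $\mathcal O$ be the ring of power series in $r_1,r_2$ with $p$-integral rational coefficients. The elements $K,\theta,k_i,k_i+1$ are units of $\mathcal O$. By the previous paragraph and $\bar F_4\equiv0$, the determinants of $Q$ and $I-\bar F_4$ are units of $\mathcal O[[t]]$. It follows from (∗) that $\nu_H,\nu_L,\kappa$ lie in $\mathcal O$ and are congruent to their values for $a=0$.

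The constant terms of $\nu_H$ and $\nu_L$ reduce to $1/q(1)\ne0$. For $\kappa$, put $y=\theta/K$. The binomial theorem gives
$$\theta\,b_K(\theta)=Ky(1+y)^{K-1}-3(1+y)^K+3+2Ky+\binom K2y^2\equiv-\theta(3+2\theta)\pmod p.$$
As $3+2\theta$ equals 5 or 4, the cubic term of (14) is nonzero modulo $p$. So all the relevant rational functions are nonzero for ISVR, and we conclude as in (ii). ∎

### B.4. Completion of the proof

Take a chain from Lemma 2. We show that an averaging problem excites its unstable mode.

Choose $b_i=-(B\psi_-)_i$ for ISVR and $b_i=-E_i(B\psi_-)_i$ for the exact rule. Then $w^*=0$, and we may take $v^*$ proportional to $\psi_-$. With zero initialization, the normalized initial error tends to $(\psi_-,-aB\psi_-)=(\psi_-,O(\phi))$ as $\mu\to0$ or $\eta\to\infty$.

By Lemma 1(ii) and (12), the mean map has a left eigenvector $(y_v,y_u)$ for $z$, where
$$y_v=M(z)^{\mathsf T}Pv,\qquad y_u^{\mathsf T}=\theta y_v^{\mathsf T}\bar F_2(z-\bar F_4)^{-1}.$$
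Its pairing with the initial error is $-\nu_Lv^{\mathsf T}\psi_-+O(\tau)$, which is nonzero.

The right eigenvector has $\rho=O(\phi)$ and $u=O(\phi)$. The mean model that it produces at the end of the round is therefore $Bv+O(\phi)=v_++O(\phi)$, which is also nonzero.

The eigenvalue is simple, so these properties and $|z|>1$ persist for small $\mu>0$ or large $\eta$. Then $\mathbb Ew^{RK}$ contains the exponential $z^R$ with a nonzero coefficient. The chain is thus $\theta$-unstable.

The chain has $O(L)$ edges. Cauchy–Schwarz along paths gives $\|\psi\|^2\le CL^2\|\Pi_-\psi\|^2$ for every node vector that vanishes at hub 0. Hence $\gamma\ge c/L^2$. Taking $L=\lceil C\theta^{-3}\rceil$ gives $\gamma\ge c'\theta^6$.

Regularity is an open condition in $\theta$. For (a), Lemma 3(i)–(ii) lets us cover $[0,1]$ by finitely many compact sets, each regular for one pair $(k_1,k_2)$. For (b), Lemma 3(i) gives a regular interval $[0,\theta_K]$, and rationality in $\theta$ leaves only finitely many irregular values. Part (c) follows from Lemma 3(iii). ∎

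### B.5. Growth with high probability

Glue $s$ copies of an unstable chain along their hubs, and consider vectors that agree across copies. The entries in (∗) become polynomials in $t$ and $t/s$, with the same terms of order zero and one in $\tau$. The arguments of B.2 and B.4 therefore hold uniformly in $s$. So does the bound on $\gamma$, by summing over copies.

Fix $R$. Changing the schedule of one copy changes the hub models during these $R$ rounds by $O_R(1/s)$. The same bound then holds for the average of the state over copies. By the Efron–Stein inequality, this average has variance $O_R(1/s)$.

Consequently there are $c>0$ and $\lambda>1$ such that, for every $R$ and all sufficiently large $s$, the error in $(v,w)$ grows by a factor of at least $c\lambda^R$ with probability at least $0.99$.
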